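# Stable Matrix Recovery from Tight Frame Measurements Using Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Cloninger, Czaja, Bai, and Basser that nuclear norm minimization stably recovers a matrix from noisy, randomly chosen coefficients in a bounded norm Parseval tight frame. A greedy procedure describes the level sets of the frame coefficients by short words. One union bound shows that the sample meets all such sets often enough, and a geometric series gives the lower bound that recovery requires. The proof uses no restricted isometry property, symmetrization, Gaussian process, or entropy integral. It also lowers the sufficient number of measurements from order $\mu rn\log^5 n\cdot\log|J|$ to order $\mu rn\log n\cdot\log|J|$.

**Keywords:** compressive sensing; matrix completion; tight frame; nuclear norm; level sets

## 1. Introduction

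We present an elementary proof of the central theorem of [6], which justifies undersampling in two-dimensional nuclear magnetic resonance (NMR). There, the noiseless data of a discretized Fredholm integral has the form $U_1M_0U_2^*$, where $U_1,U_2$ are known matrices with orthonormal columns and $M_0$ is nearly of low rank. Each data entry is a coefficient of $M_0$ in a Parseval tight frame. Theorem 2.6 of [6] says that, for an incoherent frame, a small random set of these coefficients determines $M_0$ stably.

The proof in [6] follows Liu [13], whose argument builds on [16] and was also extended to tight frames in [14]. It has three steps.

1. *Expectation.* After symmetrization, the expected restricted isometry constant is bounded using Lemma 3.1 of [13]. That lemma rests on Dudley's inequality and a covering estimate from [9]. The covering estimate uses entropy duality, Maurey's method, and the convexity and type constants of Schatten classes.

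2. *Concentration.* A deviation inequality for sums in Banach spaces gives the restricted isometry property (RIP) with high probability.

3. *Recovery.* A cited theorem converts the RIP into an error bound.

We replace the first two steps by a counting argument and prove the error bound directly.

The ideas behind the counting argument have a history. Zhang [19] used mistake bounds from online learning to count approximations of linear functions. Bourgain [3] and Haviv and Regev [11] treated subsampled Fourier matrices by splitting coefficients according to size and taking union bounds. Closest to our argument is the work of Burstein, Iosevich, and Krause [4, 5] on Fourier matrices and bounded orthonormal systems. They run one entropic descent through decreasing thresholds, charge all corrections to one potential, and take a weighted union bound over the correction histories. Our proof is a reduced, one-sided, matrix version of that scheme. The matrix potential is that of the matrix exponentiated gradient method [18]; see also [1]. Weighting a union bound by description length is the Occam argument of learning theory; cf. [2]. It is also well known that a one-sided bound suffices for recovery; cf. [12].

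Section 2 states the theorem and a key lemma, and derives from the lemma both our theorem and the statement in [6]. Section 3 compares the argument with earlier ones, and section 4 concludes. Appendix A proves the key lemma.

## 2. Data recovery using a one-sided bound

### 2.1. Background for matrix recovery

Let $n=\max(s_1,s_2)$. On $\mathbb C^{s_1\times s_2}$ we use the inner product $\langle A,X\rangle=\operatorname{tr}(A^*X)$. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Logarithms are natural. The following notion is that of [6], adapted from [8].

**Definition 2.1**—A finite family $\{\phi_j\}_{j\in J}\subset\mathbb C^{s_1\times s_2}$ is a *bounded norm Parseval tight frame with incoherence* $\mu$ if

$$\sum_{j\in J}|\langle\phi_j,X\rangle|^2=\|X\|_F^2\quad\text{for all }X,\qquad \|\phi_j\|^2\le\frac{\mu n}{|J|}\quad\text{for all }j.$$

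Let $\Omega=(j_1,\dots,j_m)$ be drawn uniformly from $J$, either with or without replacement. All results hold in both models. Put

$$\mathcal R_\Omega(X)=\big(\langle\phi_{j_k},X\rangle\big)_{k=1}^m,\qquad p=\frac m{|J|}.$$

Given $y=\mathcal R_\Omega(M_0)+z$ with $\|z\|_2\le\varepsilon$, let $\widehat M$ be any solution of

$$\min\|M\|_*\quad\text{such that}\quad\|\mathcal R_\Omega(M)-y\|_2\le\varepsilon. \tag{2.1}$$

For an integer $r\ge1$, let $M_{0,r}$ be a best approximation to $M_0$ of rank at most $r$.

Beyond basic linear algebra and Markov's inequality, we use two classical inequalities, once each.

- *Golden–Thompson* [7, 17]. For Hermitian matrices $A,B$, we have $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.
- *Maclaurin* [10]. For nonnegative numbers $(x_j)_{j\in J}$, the average of $\prod_{j\in I}x_j$ over all $m$-element sets $I\subset J$ is at most $\big(|J|^{-1}\sum_jx_j\big)^m$. This is needed only for sampling without replacement.

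### 2.2. Matrix recovery applied to tight frames

Fix a frame as in Definition 2.1. Our main result is the following.

**Theorem 2.2**—Suppose that

$$m\ge10^5\,\mu rn\log(2n)\log(10|J|). \tag{2.2}$$

Then, with probability at least $1-e^{-m/(100\mu rn)}$ over $\Omega$, the following holds for all $M_0$, $\varepsilon$, and $z$ at once. Every solution of (2.1) satisfies

$$\|\widehat M-M_0\|_F\le\frac23\,\frac{\|M_0-M_{0,r}\|_*}{\sqrt r}+48\,p^{-1/2}\varepsilon. \tag{2.3}$$

The theorem rests on one lemma, which is proved in Appendix A.

**Lemma 2.3**—Let $u>0$. With probability at least $1-e^{-u}$, every $X\in\mathbb C^{s_1\times s_2}$ satisfies

$$\|X\|_F^2\le\frac{128}{p}\|\mathcal R_\Omega(X)\|_2^2+\frac{\mu n}{m}\Big(768\log(2n)\log(10|J|)+2u\Big)\|X\|_*^2. \tag{2.4}$$

**Proof of Theorem 2.2:** Take $u=m/(100\mu rn)$. By (2.2), the coefficient of $\|X\|_*^2$ in (2.4) is at most $(0.00768+0.02)/r<1/(36r)$. Put $H=\widehat M-M_0$ and $\sigma=\|M_0-M_{0,r}\|_*$. Both $\widehat M$ and $M_0$ are feasible in (2.1), so $\|\mathcal R_\Omega(H)\|_2\le2\varepsilon$. Taking square roots in (2.4) gives

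$$\|H\|_F\le24\,p^{-1/2}\varepsilon+\frac{\|H\|_*}{6\sqrt r}. \tag{2.5}$$

We bound $\|H\|_*$ with the standard splitting from [15]. Let $P$ and $Q$ be the orthogonal projections onto the ranges of $M_{0,r}$ and $M_{0,r}^*$. Write $H=H_1+H_2$, where

$$H_1=PH+(I-P)HQ,\qquad H_2=(I-P)H(I-Q).$$

The matrix $H_1$ has rank at most $2r$ and is orthogonal to $H_2$, so $\|H_1\|_*\le\sqrt{2r}\,\|H\|_F$. The matrices $M_{0,r}$ and $H_2$ have orthogonal column spaces and orthogonal row spaces, so their nuclear norms add. By minimality of $\widehat M$,

$$\|M_{0,r}\|_*+\sigma\ge\|M_0\|_*\ge\|M_0+H\|_*\ge\|M_{0,r}\|_*+\|H_2\|_*-\|H_1\|_*-\sigma.$$

Therefore

$$\|H\|_*\le2\|H_1\|_*+2\sigma\le3\sqrt r\,\|H\|_F+2\sigma.$$

Substituting in (2.5) and moving $\frac12\|H\|_F$ to the left gives (2.3). ∎

We next recover the theorem in its original form. The parameter $\delta$ in its probability bound is an isometry constant, which the proof in [6] requires to be below $1/10$. The statement implicitly assumes $n\ge2$, since for $n=1$ it places no condition on $m$.

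**Corollary 2.4 (Theorem 2.6 of [6])**—Let $n\ge2$, $0<\delta\le1/10$, and $C\ge4\cdot10^6$. If

$$m\ge C\mu rn\log^5n\cdot\log|J|,$$

then, with probability greater than $1-e^{-C\delta^2}$, the bound (2.3) holds for all $M_0$, $\varepsilon$, and $z$.

**Proof:** Put $\Lambda=\log^5n\cdot\log|J|$. A frame spans the space, so $|J|\ge n\ge2$. The ratio $\log(2n)\log(10|J|)/\Lambda$ decreases in $n$ and in $|J|$, and it is below $40$ at $n=|J|=2$. Thus (2.2) holds.

If $n\ge3$, then $\Lambda>1$. Hence $m/(100\mu rn)>C\delta^2$, and Theorem 2.2 gives the claim.

If $n=2$, apply Lemma 2.3 with $u=m/(10\mu n)\ge C(\log2)^6/10>C\delta^2$. The coefficient of $\|X\|_*^2$ in (2.4) is below $1/4$, and $\|X\|_*^2\le2\|X\|_F^2$. Taking $X=\widehat M-M_0$ gives $\|X\|_F\le32p^{-1/2}\varepsilon$. ∎

**Remark 1:** We used only that $\widehat M$ is feasible and that $\|\widehat M\|_*\le\|M_0\|_*$. The results therefore also hold when $M_0$ is real and (2.1) is solved over real matrices, as in NMR.

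## 3. Further considerations

### 3.1. Restricted isometry comparison

The proofs in [6, 13, 14] show that $p^{-1}\|\mathcal R_\Omega(X)\|_2^2$ is close to $\|X\|_F^2$ from both sides. Recovery needs only a lower bound, and a constant factor lost in that bound affects only the constants of the theorem. This lets us replace each squared coefficient by a crude sum of indicator functions. The only random quantity left is the number of samples in a fixed set, which is binomial or hypergeometric.

The geometry of the nuclear norm enters the key lemma through the single inequality (A.1). The union bound already gives an exponentially small failure probability, so no separate concentration step is needed. The two-sided RIP, Lemma 2.7 of [6], is neither used nor proved here.

### 3.2. Entropic descent comparison

The main results of [4, 5] concern vectors and functions rather than the nuclear norm, but the methods can be compared. The argument in [5] uses finely spaced thresholds, labels with undecided boundary regions, and a decoder that reconstructs disjoint bands of coefficients. It finishes with a conditional Rademacher estimate and symmetrization. Those steps produce an accurate two-sided estimate.

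For Theorem 2.2 they can be dropped. Our thresholds are powers of two, and our sets may overlap. The family of sets is fixed before the sample is drawn, so Markov's inequality applies to it directly.

## 4. Conclusion

The recovery theorem of [6] follows from a greedy description of level sets and a union bound. The proof is uniform over all matrices and noise vectors, covers sampling with and without replacement, and saves a factor of order $\log^4n$ in the number of measurements. The numerical constants are not optimized and are not meant to predict practical NMR sampling rates.

## Appendix A. Proof of Lemma 2.3

Put $a_j=\sqrt{|J|/(\mu n)}\,\phi_j$, so that $\|a_j\|\le1$.

We begin with a smooth substitute for the operator norm. For $Y\in\mathbb C^{s_1\times s_2}$, let

$$D(Y)=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad\Phi(Y)=\log\operatorname{tr}e^{D(Y)},\qquad\rho(Y)=\frac{e^{D(Y)}}{\operatorname{tr}e^{D(Y)}}.$$

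Both the norm and the largest eigenvalue of $D(Y)$ equal $\|Y\|$. Hence $\Phi(Y)\ge\|Y\|$, while $\Phi(0)\le\log(2n)$. Let $Z(Y)$ be twice the upper right block of $\rho(Y)$, so that $\operatorname{tr}(\rho(Y)D(B))=\operatorname{Re}\langle B,Z(Y)\rangle$ for all $B$. If $\|B\|\le1$, then

$$\Phi(Y+B)-\Phi(Y)\le\log\operatorname{tr}\big(\rho(Y)e^{D(B)}\big)\le\operatorname{Re}\langle B,Z(Y)\rangle+\|B\|^2. \tag{A.1}$$

The first inequality is Golden–Thompson. The second follows from $e^x\le1+x+x^2$ on $[-1,1]$ and $\log(1+x)\le x$, since $\rho(Y)$ is positive with trace one.

Next we name subsets of $J$ by words. Starting from the pair $(Y,t)=(0,1/16)$, allow the following $4|J|+1$ moves.

- *Add.* Replace $Y$ by $Y+t\omega a_j$, for some $j\in J$ and $\omega\in\{\pm1,\pm i\}$.
- *Halve.* Replace $t$ by $t/2$.

A *word* $w$ is a finite sequence of moves, and $|w|$ is its length. If $w$ leads to $(Y,t)$, define

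$$S(w)=\{j\in J:\ |\langle a_j,Z(Y)\rangle|>5t\}.$$

This set depends only on the word and the frame. The possible values of $t$ form the set $T=\{1/16,1/32,\dots\}$, and $\sum_{t\in T}t^2=1/192$.

**Lemma A.1**—For every $X$ with $\|X\|_*\le1$, there are words $(w_t)_{t\in T}$ such that

$$\sum_{t\in T}t^2|w_t|\le2\log(2n) \tag{A.2}$$

and, for every $j\in J$,

$$\frac{|\langle a_j,X\rangle|^2}{192}\le\sum_{t\in T}t^2\,\mathbf 1_{S(w_t)}(j)\le\frac{|\langle a_j,X\rangle|^2}{3}. \tag{A.3}$$

**Proof:** Let $G(Y)=\Phi(Y)-\operatorname{Re}\langle Y,X\rangle$. Then $G(0)\le\log(2n)$, and $G\ge0$ because $|\langle Y,X\rangle|\le\|Y\|\le\Phi(Y)$. Choose moves by the following rule.

1. If $|\langle a_j,X-Z(Y)\rangle|>3t$ for some $j$, pick $\omega$ with $\operatorname{Re}\langle\omega a_j,X-Z(Y)\rangle\ge2t$. This is possible because $3/\sqrt2>2$. Add $t\omega a_j$ to $Y$. By (A.1), $G$ decreases by at least $2t^2-t^2=t^2$.
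2. Otherwise, let $w_t$ be the word of all moves made so far, and then halve $t$.

Let $k_t$ be the number of additions made with step $t$. Since $G\ge0$, each $k_t$ is finite, every $w_t$ gets defined, and $\sum_tt^2k_t\le\log(2n)$. The $k_\tau+1$ moves made with step $\tau$ occur only in words $w_t$ with $t\le\tau$. Since $\sum_{t\le\tau}t^2=\frac43\tau^2$, we get

$$\sum_tt^2|w_t|\le\frac43\sum_\tau\tau^2(k_\tau+1)\le\frac43\Big(\log(2n)+\frac1{192}\Big)\le2\log(2n).$$

To prove (A.3), fix $j$ and put $x=|\langle a_j,X\rangle|\le1$. At the end of $w_t$ we have $|\langle a_j,X-Z(Y)\rangle|\le3t$, so

$$t<x/8\ \Longrightarrow\ j\in S(w_t)\ \Longrightarrow\ t<x/2.$$

By the second implication, the sum in (A.3) is at most $\frac43(x/2)^2=x^2/3$. If $x>0$, the largest $t\in T$ below $x/8$ is at least $x/16$. By the first implication, the sum is then at least $\frac43(x/16)^2=x^2/192$. ∎

It remains to show that the sample meets each $S(w)$ often enough. For $S\subset J$, let $N(S)=\#\{k:j_k\in S\}$. Put $L=\log(10|J|)$.

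**Lemma A.2**—With probability at least $1-e^{-u}$, every word $w$ satisfies

$$\frac p2\,|S(w)|\le N(S(w))+L|w|+u. \tag{A.4}$$

**Proof:** For a fixed set $S$,

$$\mathbb E\,e^{-N(S)}\le\Big(1-(1-e^{-1})\frac{|S|}{|J|}\Big)^m\le e^{-p|S|/2}.$$

With replacement, the first step is an equality, by independence. Without replacement, it is Maclaurin's inequality for $x_j=e^{-\mathbf 1_S(j)}$. By Markov's inequality, a given word violates (A.4) with probability at most $e^{-L|w|-u}$.

The empty word never violates (A.4), because $Z(0)=0$ makes its set empty. There are at most $(5|J|)^k$ words of length $k$. The total failure probability is therefore at most $\sum_{k\ge1}2^{-k}e^{-u}=e^{-u}$. ∎

We now prove (2.4) on the event of Lemma A.2, which does not depend on $X$. By homogeneity, assume $\|X\|_*=1$. Apply (A.4) to the words $w_t$ of Lemma A.1, multiply by $t^2$, and sum over $t\in T$. By (A.2) and (A.3),

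$$\frac p{384}\sum_{j\in J}|\langle a_j,X\rangle|^2\le\frac13\sum_{k=1}^m|\langle a_{j_k},X\rangle|^2+2L\log(2n)+\frac u{192}.$$

Multiplying by $384\mu n/m$ and using the Parseval identity gives

$$\|X\|_F^2\le\frac{128}p\|\mathcal R_\Omega(X)\|_2^2+\frac{\mu n}m\big(768L\log(2n)+2u\big),$$

which is (2.4). ∎
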